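# Adversarial Inversion with Low-Degree Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem on Bidirectional Generative Adversarial Networks (BiGANs) states that an encoder and a generator that fool every measurable discriminator invert each other. We show that for Lipschitz maps it is enough to nearly fool polynomials of constant degree. Suppose the latent distribution is Gaussian and the BiGAN game has a Lipschitz optimum. Then one linear space of discriminators, of dimension polynomial in the latent dimension, forces every near-optimal Lipschitz pair to have small reconstruction error per coordinate and to learn the data in Wasserstein distance. The space depends on the data but not on the pair. Neither the degree nor the tolerance depends on any dimension. The corresponding statement for GANs without an encoder is false at every degree. For unrestricted discriminators, we also find the exact relation between the objective and the probability of failed inversion.

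## 1 Introduction

A BiGAN (Donahue et al., 2017; Dumoulin et al., 2017) trains a generator $G$ together with an encoder $E$. Its discriminator tries to tell pairs $(x,E(x))$ from pairs $(G(z),z)$. The case for using $E$ as a feature extractor rests on Theorem 2 of Donahue et al.: at the global optimum, $E=G^{-1}$ almost everywhere. That theorem assumes exact optimality against all measurable discriminators. Zhang et al. (2018) observed that it leaves near-optimal pairs unexplained.

Later work shows that the assumption is hard to weaken. Arora et al. (2017) fool any discriminator of bounded capacity with a generator that memorizes a few images and an encoder that extracts noise. The class of all Lipschitz discriminators does detect a failure to invert a Lipschitz generator, because it contains a multiple of $|x-G(z)|$. However, the known sample bounds for such classes are exponential in the ambient or intrinsic dimension (Liu et al., 2021; Chakraborty and Bartlett, 2024).

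Can a small discriminator, fixed before $E$ and $G$ are chosen, force inversion? We prove that it can, however large the networks computing $E$ and $G$ are, provided that they are Lipschitz. For Gaussian data and latents, our result reads as follows.

> If $E$ and $G$ are $L$-Lipschitz and the two joint distributions nearly agree on moments up to degree $\exp(CL^6/\delta^2)$, then both mean squared reconstruction errors, and the squared Wasserstein distance between the joint distributions, are at most $\delta$ per coordinate.

With a bound on second derivatives, the degree is polynomial in $1/\delta$. Theorem 3 extends the statement for Lipschitz maps to all data for which the BiGAN game has a Lipschitz optimum.

The result depends on having both maps. Assuming local pseudorandom generators, Chen et al. (2022) showed that an ordinary GAN can fool all efficient discriminators without learning the distribution. In Section 4 we give an unconditional example for polynomial discriminators, in which the generator's Lipschitz constant is absolute.

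Earlier positive results fit the discriminator or the loss to the model. Feizi et al. (2017) use quadratic discriminators for linear generators, and Li et al. (2017) add a reconstruction loss. The closest work is that of Bai et al. (2019), who obtain polynomial sample complexity for invertible and injective network generators. Their discriminators compute the log-densities of the generators in the class. We borrow the idea of bounding a sum of two Kullback–Leibler divergences by a discriminator gap, which also appears in Pu et al. (2017). We assume no invertibility of the trained maps, and our discriminators cannot evaluate them.

The recent preprint arXiv:2612.27425 derives Wasserstein bounds from moments for distributions with Lipschitz scores. Our joint distributions are singular, and their Gaussian smoothings need not have Lipschitz scores, as $G(z)=|z|$ shows.

## 2 Preliminaries

Let $X\sim P_X$ be the data and $Z\sim P_Z$ the latent variable. Write $P$ for the law of $(X,E(X))$ and $Q$ for the law of $(G(Z),Z)$. The BiGAN objective is
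$$V(D,E,G)=\mathbb E_P\log D+\mathbb E_Q\log(1-D),\qquad \mathcal C(E,G)=\sup_D V(D,E,G).$$
The supremum is attained at $D=dP/d(P+Q)$. It is at least $-\log4$, with equality exactly when $P=Q$ (Donahue et al., 2017).

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. The letters $W,W'$ denote fresh standard Gaussian vectors, and $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the Gaussian $L^2$ norm.

A function $F$ has the Hermite expansion $\sum_jF_j$, with partial sums $F_{\le m}$. For complex $|\rho|\le1$, put $T_\rho F=\sum_j\rho^jF_j$. For real $\rho$ this equals $\mathbb E F(\rho\,\cdot+\sqrt{1-\rho^2}\,W)$. We use the following facts; all but the last can be found in Bakry et al. (2014).

* **Hermite identities.** $\|\nabla F\|^2=\sum j\|F_j\|^2$ and $\|\nabla^2F\|^2=\sum j(j-1)\|F_j\|^2$. If $F$ is $L$-Lipschitz on $\mathbb R^k$, then $\|\nabla F\|^2\le L^2k$ and $\operatorname{Cov}F(W)\preceq L^2I$.
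* **Hypercontractivity.** A scalar polynomial of degree $a$ has Gaussian $L^4$ norm at most $3^{a/2}$ times its $L^2$ norm.
* **Talagrand's inequality.** $W_2(\mu,\gamma_k)^2\le2\,\mathrm{KL}(\mu\|\gamma_k)$, where $W_2$ is the quadratic Wasserstein distance.
* **De Bruijn's identity.** If $z$ has finite second moment and $\mu_s$ is the law of $sz+\sqrt{1-s^2}\,W$, then for $0<s<1$,
$$\tfrac{d}{ds}\mathrm{KL}(\mu_s\|\gamma_k)=s^{-1}\,\mathbb E_{\mu_s}\big|\nabla\log(d\mu_s/d\gamma_k)\big|^2.$$
* **The I-MMSE formula** (Guo et al., 2005). If $x$ has finite second moment and $W$ is independent of $(x,y)$, then
$$I(x;\sqrt\lambda\,x+W\mid y)=\tfrac12\int_0^\lambda\mathbb E\big|x-\mathbb E[x\mid y,\sqrt s\,x+W]\big|^2ds.$$

## 3 BiGANs with Polynomial Discriminators

**Definitions.** Except in Theorem 1, the data lie in $\mathbb R^d$, $P_Z=\gamma_k$, and $L\ge1$. The reconstruction errors are
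$$R_X=\mathbb E|X-G(E(X))|^2,\qquad R_Z=\mathbb E|Z-E(G(Z))|^2.$$

Call $P_X$ *$L$-realizable in dimension $\ell$* if there are $L$-Lipschitz maps $G_*:\mathbb R^\ell\to\mathbb R^d$ and $E_*:\mathbb R^d\to\mathbb R^\ell$ such that $G_*$ sends $\gamma_\ell$ to $P_X$ and $E_*\circ G_*=\mathrm{id}$. For $\ell=k$, this says exactly that some $L$-Lipschitz pair attains $\mathcal C=-\log4$. Put $n=\ell+k$.

Let $\mathbf f_r(x,z)$ be the vector consisting of:

* the orthonormal Hermite polynomials of degrees $1,\dots,r$ on $\mathbb R^n$, evaluated at $(E_*(x),z)$;
* the additional feature $\omega(x)=|x-G_*(E_*(x))|^2/n$.

It has $\binom{n+r}{r}$ entries and does not involve $E$ or $G$. The best advantage of a linear discriminator with unit weight vector on these features is
$$\Delta_r=|\mathbb E_P\mathbf f_r-\mathbb E_Q\mathbf f_r|.$$
Section 3.5 bounds $\Delta_r$ by the original objective.

### 3.1 Unrestricted discriminator

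We first remove exact optimality, with no assumption on the data or the maps. This step is elementary.

**Theorem 1.** *Let $E,G$ be measurable maps between standard Borel spaces. Put $a=\Pr[G(E(X))\ne X]$ and $b=\Pr[E(G(Z))\ne Z]$. Then, with terms of zero weight omitted,*
$$\mathcal C(E,G)\ge(1-a)\log\frac{1-a}{2-a-b}+(1-b)\log\frac{1-b}{2-a-b}.$$
*Equality is possible for every $(a,b)\in[0,1)^2$. In particular, $a+b\le(\mathcal C(E,G)+\log4)/\log2$.*

*Proof.* Given in Appendix A.1.

At $\mathcal C=-\log4$ this is the theorem of Donahue et al. The discriminator in the proof evaluates both maps and tests exact equality. The rest of this section replaces it by one that does neither.

### 3.2 Polynomials certify entropy

In Sections 3.2 and 3.3 we take $P_X=\gamma_d$ and $E_*=G_*=\mathrm{id}$. Thus $n=d+k$, and $\Delta_r$ is the largest value of $|\mathbb E_Pf-\mathbb E_Qf|$ over polynomials $f$ of degree at most $r$ with $\|f\|\le1$.

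We begin with the intuition. If $E$ and $G$ were smooth inverse bijections, the entropy lost by one should be gained by the other. Neither can gain entropy, because both outputs have Gaussian second moments. So neither loses any, and both nearly preserve the Gaussian. To make this a proof, we must avoid assuming inversion and must measure entropy with polynomials.

Fix $\sigma\in(0,1/2]$ and $\rho=\sqrt{1-\sigma^2}$. For any random pair $(x,z)$, let
$$x'=\rho x+\sigma W,\qquad z'=\rho z+\sigma W'.$$
Write $h_\Pi$ for differential entropy when $(x,z)\sim\Pi$. The nonlinearity of $G$ at scale $\sigma$ is
$$\nu_G(\sigma)=\frac1{2\sigma^2}\sum_j\|G_j\|^2\,\Pr[\mathrm{Bin}(j,\sigma^2)\ge2],$$
and $\nu_E$ is defined in the same way. For $\eta\in(0,1]$, put $\Lambda=L/(\sigma\eta)\ge2$.

**Proposition 1.** *Let $G$ be $L$-Lipschitz with $|\mathbb EG(Z)|\le1$. There is a polynomial $\psi_G$ on $\mathbb R^n$ of degree at most $\Lambda^C$, with $\|\psi_G\|\le\exp(\Lambda^C)\,n$, such that every law $\Pi$ with finite moments satisfies*
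$$h_\Pi(x'\mid z')-h_Q(x'\mid z')\le\mathbb E_\Pi\psi_G-\mathbb E_Q\psi_G+\nu_G(\sigma)+\eta k.$$

*Proof.* Given in Appendix A.3.

The encoder supplies a second certificate in the opposite direction, and the two combine.

**Proposition 2.** *Let $E,G$ be $L$-Lipschitz. If $\Delta_r\le e^{-r}$ for some $r\ge\Lambda^C$, then the marginal laws $P_{z'}$ and $Q_{x'}$ satisfy*
$$\mathrm{KL}(P_{z'}\|\gamma_k)+\mathrm{KL}(Q_{x'}\|\gamma_d)\le\nu_E(\sigma)+\nu_G(\sigma)+2\eta n.$$

*Proof.* We have $P_{x'}=\gamma_d$ and $Q_{z'}=\gamma_k$. So the left side equals
$$h_Q(z')-h_P(z')+h_P(x')-h_Q(x')+(\mathbb E_P-\mathbb E_Q)f_0,\qquad f_0=\tfrac{\rho^2}2(|z|^2-|x|^2).$$
By the chain rule, the four entropies sum to
$$\big[h_P(x'\mid z')-h_Q(x'\mid z')\big]+\big[h_Q(z'\mid x')-h_P(z'\mid x')\big].$$
Linear tests show that $|\mathbb EG(Z)|$ and $|\mathbb EE(X)|$ are at most $\Delta_1\le1$. Apply Proposition 1 to the first bracket, and apply it to the second with the roles of $(x,E,P)$ and $(z,G,Q)$ exchanged. The total is at most
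$$\nu_E(\sigma)+\nu_G(\sigma)+\eta n+(\mathbb E_P-\mathbb E_Q)(\psi_G-\psi_E+f_0).$$
The last term is at most $3\exp(\Lambda^{C})\,n\,e^{-r}$, with $C$ from Proposition 1. This is at most $\eta n$ once $r$ exceeds a larger absolute power of $\Lambda$. $\square$

A Lipschitz map is nearly linear at most scales, as in quantitative differentiation (Dorronsoro, 1985). We need the following Gaussian form of this principle.

**Lemma 1.** *Let $E,G$ be $L$-Lipschitz and $N\ge2$. Some $\sigma^2\in\{2^{-N-1},\dots,2^{-2N}\}$ satisfies $\nu_E(\sigma)+\nu_G(\sigma)\le2L^2n/N$. Moreover, $\nu_G(\sigma)\le\sigma^2\|\nabla^2G\|^2/4$ for every $\sigma$, and likewise for $E$.*

*Proof.* We have $\Pr[\mathrm{Bin}(j,\sigma^2)\ge2]\le\min\{1,j(j-1)\sigma^4/2\}$. This gives the second claim, and also
$$\nu_G(\sigma)\le\tfrac12\sum_{j\ge1} j\|G_j\|^2\min\{j\sigma^2,1/(j\sigma^2)\}.$$
For each $j$, the minimum sums to at most $4$ over dyadic $\sigma^2$. Hence $\nu_E+\nu_G$ sums to at most $2L^2n$ over all dyadic scales. Choose the best of the $N$ given scales. $\square$

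### 3.3 Near-optimal generator & encoder are approximate inverses

Moment matching shows that a polynomial approximation $q$ of $G$ nearly inverts $E$. This does not yet show that $G$ does, because $q$ might be far from $G$ on the encoder's outputs. Wasserstein closeness of these outputs to $\gamma_k$ does not settle the matter, since $q$ is not Lipschitz. The next proposition closes this gap.

We write $\|\cdot\|_P$, $\|\cdot\|_Q$ and $\|\cdot\|_\gamma$ for $L^2$ norms when $(x,z)$ has law $P$, $Q$ or $\gamma_n$, averaging also over any auxiliary noise. If $p$ is a vector-valued polynomial of degree at most $a$ in $(x,z,W,W')$, then
$$\big|\|p\|_P^2-\|p\|_Q^2\big|\le3^a\Delta_{2a}\|p\|_\gamma^2.\tag{1}$$
Indeed, by Jensen's inequality and hypercontractivity, the polynomial $\mathbb E_{W,W'}|p|^2$ has norm at most $\sum_i\|p_i\|_{L^4}^2\le3^a\|p\|_\gamma^2$.

**Proposition 3.** *Let $E,G$ be $L$-Lipschitz and $M\ge1$ an integer. There is a polynomial $q$ of degree at most $M$ with $\|q\|\le\|G\|$ and $\|G-q\|^2\le2L^2kM^{-1/100}$. If $\Delta_{4M}\le9^{-M}$, it also satisfies*
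$$\|G(z')-q(z')\|_P\le\|G-q\|+CL\big(k\,\mathrm{KL}(P_{z'}\|\gamma_k)\big)^{1/4}.$$

*Proof.* Given in Appendix A.4.

**Theorem 2.** *Let $P_X=\gamma_d$, let $E,G$ be $L$-Lipschitz, and let $\delta\in(0,1]$. If $\Delta_r\le e^{-r}$ for some $r\ge\exp(CL^6/\delta^2)$, then*
$$R_X+R_Z+W_2(P,Q)^2\le\delta n.$$
*If also $\|\nabla^2E\|^2+\|\nabla^2G\|^2\le H^2n$, then $r\ge(2(L+H)/\delta)^C$ suffices.*

*Proof.* Put $\eta=c\delta^2/L^4$ and $M=\lceil\eta^{-100}\rceil$. Choose $\sigma$ by Lemma 1 with $N=\lceil2L^2/\eta\rceil$. Under the second-derivative bound, take $\sigma=\sqrt\eta/(2+H)$ instead. In both cases,
$$\sigma^2\le\eta,\qquad\nu_E(\sigma)+\nu_G(\sigma)\le\eta n,$$
and the hypothesis on $r$ makes it at least any required absolute power of $\Lambda$. Proposition 2 gives $\mathrm{KL}(P_{z'}\|\gamma_k)\le3\eta n$.

Take $q$ from Proposition 3. Then
$$R_X^{1/2}=\|x-G(z)\|_P\le\|x-q(z')\|_P+\|q(z')-G(z')\|_P+L\|z'-z\|_P.\tag{2}$$

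By (1), $\|z\|_P^2\le2k$. So $\|z'-z\|$ is at most $3\sqrt{\eta k}$ under both $P$ and $Q$, which bounds the last term of (2). Proposition 3 bounds the middle term by $CL\eta^{1/4}\sqrt n$.

For the first term, note that
$$\|x-q(z')\|_Q\le L\|z-z'\|_Q+\|G-q\|\le CL\sqrt{\eta n}.$$
Also $\|x-q(z')\|_\gamma^2\le CL^2n$, because $\|q\|^2\le\|G\|^2\le1+L^2k$. Since $3^Me^{-r}\le\eta$, inequality (1) gives $\|x-q(z')\|_P\le CL\sqrt{\eta n}$.

Thus $R_X\le CL^2\sqrt\eta\,n$. By symmetry, the same bound holds for $R_Z$.

Finally, by Talagrand's inequality we can couple $(x,z,z')$ under $P$ with $Z\sim\gamma_k$ so that $\mathbb E|z'-Z|^2\le6\eta n$. Then $\mathbb E|z-Z|^2\le C\eta n$, and
$$|x-G(Z)|\le|x-G(z)|+L|z-Z|.$$
This coupling gives $W_2(P,Q)^2\le CL^2\sqrt\eta\,n$. Taking $c$ small finishes the proof. $\square$

### 3.4 Generalized data

We now allow non-Gaussian data, possibly supported on a low-dimensional nonlinear set. The ambient dimension $d$ plays no role in the result.

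**Theorem 3.** *Let $P_X$ be $L$-realizable in dimension $\ell$, let $E,G$ be $L$-Lipschitz, and let $\delta\in(0,1]$. If $\Delta_r\le e^{-r}$ for some $r\ge\exp(CL^{20}/\delta^2)$, then*
$$R_X+R_Z+W_2(P,Q)^2\le\delta\,(\ell+k).$$

*Proof.* The maps $\tilde E=E\circ G_*$ and $\tilde G=E_*\circ G$ are $L^2$-Lipschitz. They form a BiGAN with data $\gamma_\ell$, whose joint laws $\tilde P,\tilde Q$ are the images of $P,Q$ under $(x,z)\mapsto(E_*(x),z)$. Theorem 2 with $\delta'=\delta/(36L^4)$ gives $W_2(\tilde P,\tilde Q)^2\le\delta'n$.

The $L$-Lipschitz map $(u,z)\mapsto(G_*(u),z)$ sends $\tilde P$ to $P$. It sends $\tilde Q$ to a law within squared distance $n\,\mathbb E_Q\omega$ of $Q$. Since $\mathbb E_P\omega=0$, we have $\mathbb E_Q\omega\le\Delta_r\le\delta'$. Hence $W_2(P,Q)^2\le4L^2\delta'n$.

The function $x-G(z)$ is $2L$-Lipschitz and vanishes $Q$-almost everywhere, so $R_X\le4L^2W_2(P,Q)^2$. The same holds for $R_Z$. The sum is therefore at most $36L^4\delta'n=\delta n$. $\square$

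Any larger discriminator class gives the same guarantee, so $(E_*,G_*)$ need not be known. Suppose these two maps are networks of size $s$. Then a network of size $O(s)$ followed by a polynomial of constant degree suffices against all $L$-Lipschitz pairs, whatever their size.

### 3.5 Learning

Let $\mathcal C_r(E,G)$ be the supremum of the original objective $V$ over the logistic discriminators $D=(1+e^{-w\cdot\mathbf f_r})^{-1}$. Computing it is a concave problem in $w$.

**Proposition 4.** *In the setting of Theorem 3, $\mathcal C_r(E,G)=-\log4$ implies $\Delta_r=0$. Suppose in addition that $|E(G_*(0))|$ and $|G(0)-G_*(0)|$ are at most $L\sqrt n$. Then*
$$\Delta_r^2\le(Lnr)^{Cr}\big(\mathcal C_r(E,G)+\log4\big),$$
*and $(Lnr)^{Cr}$ fresh samples estimate $\Delta_r$ to within $e^{-r}/4$ with probability at least $0.9$.*

*Proof.* Given in Appendix A.5.

For fixed $L$ and $\delta$, the conclusion of Theorem 3 therefore follows from an inverse-polynomial optimality gap in a logistic regression with polynomially many features.

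## 4 Evaluation

We evaluate the theorems by removing their ingredients one at a time.

### 4.1 Baseline: no encoder

**Proposition 5.** *There are absolute constants $L_0,c>0$ with the following property. For every $r$ there are arbitrarily large $d$ and an $L_0$-Lipschitz map $G:\mathbb R^{3d/2}\to\mathbb R^d$ such that $G(Z)$ has exactly the moments of $\gamma_d$ up to degree $r$, but $W_2(\mathrm{law}\,G(Z),\gamma_d)^2\ge cd$.*

*Proof.* Given in Appendix A.6.

So for an ordinary GAN, no dimension-free degree suffices. By Theorem 2, once these generators are paired with any $L$-Lipschitz encoder, they are detected at a degree depending only on $L$.

### 4.2 Irregular encoders and arbitrary data

**Proposition 6.** *Fix $r$.*

*(a) For $P_X=\gamma_d$ and $k=2d$, there are a $1$-Lipschitz $G$ and measurable encoders for which $\Delta_r$ is arbitrarily small but $R_Z\ge d$.*

*(b) For large $d=k$, there are a data distribution and a $2$-Lipschitz pair such that $P$ and $Q$ agree on all polynomials in $(x,z)$ of degree at most $r$, but $R_Z\ge d/32$.*

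*Proof.* Given in Appendix A.7.

### 4.3 Discussion

Theorem 1 contains the original inversion theorem. Theorems 2 and 3 weaken its optimality assumption much further, at the price of Gaussian latents, Lipschitz maps and realizable data. Proposition 6 shows that neither the regularity of the encoder nor the assumption on the data can simply be dropped.

The degree is dimension-free but very large. We do not know whether a degree polynomial in $L/\delta$ suffices without a bound on second derivatives. The results concern the population objective and its estimation on fresh samples. They do not show that training finds a near-optimal pair.

## Appendix A Additional Proofs

### A.1 Proof of Theorem 1 (unrestricted discriminator)

Let $S$ be the set of $(x,z)$ with both $z=E(x)$ and $x=G(z)$. Then $P(S)=1-a$ and $Q(S)=1-b$. Define $D$ to be
$$\frac{1-a}{2-a-b}\ \text{ on }S,\qquad 1\ \text{ on the rest of the graph of }E,\qquad 0\ \text{ elsewhere}.$$
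If $a=b=1$, the value on $S$ is arbitrary. Evaluating $V$ at this $D$ gives the stated bound. That bound is $-(2-a-b)$ times a binary entropy, so it is at least $-(2-a-b)\log2$.

For equality, let $P_X$ and $P_Z$ be uniform on $[0,1]$. Let $E$ map $[0,1-a]$ linearly and increasingly onto $[0,1-b]$, let $G$ invert it there, and let both maps vanish elsewhere. The failure probabilities are $a$ and $b$. The restrictions of $P$ and $Q$ to $S$ are proportional, so the above $D$ equals $dP/d(P+Q)$ and is optimal. $\square$

### A.2 Two lemmas on Hermite expansions

The first lemma applies Markov's inequality to the noise parameter, a device used by Eskenazis and Ivanisvili (2020).

**Lemma 2.** *Let $K$ be a matrix-valued function with operator norm at most $1$ everywhere. If $u$ is a vector-valued polynomial of degree at most $a$ and $m\ge1$, then*
$$\|K_{\le m}u\|\le3(2a+m)^{2m}\|u\|.$$

*Proof.* The product $K_{\le m}u$ has degree at most $a+m$. So it suffices to test it against a polynomial $v$ of degree at most $a+m$ with $\|v\|=1$. The function
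$$\pi(t)=\mathbb E\langle v,(T_tK)u\rangle=\sum_jt^j\,\mathbb E\langle v,K_ju\rangle$$
is a polynomial of degree at most $2a+m$, by orthogonality. On $[-1,1]$ it is bounded by $\|u\|$, since $T_tK$ is an average of values of $K$.

Markov's inequality states that $\sup|\pi'|\le(\deg\pi)^2\sup|\pi|$ on $[-1,1]$. Iterating it gives
$$|\mathbb E\langle v,K_ju\rangle|\le(2a+m)^{2j}\|u\|/j!.$$
Sum over $j\le m$. $\square$

The second lemma follows the complex-analytic method of Pisier (1982) and Mendel and Naor (2014).

**Lemma 3.** *Let $G$ be $L$-Lipschitz on $\mathbb R^k$, let $M\ge1$ be an integer, and let $\alpha=1/100$. There is a polynomial $q$ of degree at most $M$ with*
$$\|q\|\le\|G\|,\qquad\|G-q\|^2\le2L^2kM^{-\alpha},\qquad\|\nabla q^\top\nabla q\|\le L^2\sqrt k.$$

*Proof.* Let $K=\nabla G$, and let $\mathcal B$ be the set of complex matrix functions $A\in L^2$ with $\|A^*A\|\le L^2\sqrt k$. This is a ball for the $L^4$ norm with values in the Schatten $4$-class. It is therefore convex, and it is closed in $L^2$ by Fatou's lemma.

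*Step 1: $T_{e^{-t}}K\in\mathcal B$ whenever $|\arg t|<\pi/4$.* For real $t$ this holds because $T_{e^{-t}}K$ has operator norm at most $L$ and $L^2$ norm at most $L\sqrt k$. Otherwise we may assume, by conjugation, that $\theta=2\arg t\in(0,\pi/2)$. On the strip $-\theta\le\operatorname{Im}w\le0$, define
$$J(w)=\big(T_{\exp(-e^w)}K\big)^\top\,T_{\exp(-e^{w+i\theta})}K.$$
Both factors are holomorphic with values in $L^2$ and have norm at most $L\sqrt k$. On each boundary line, one factor has a real parameter and hence operator norm at most $L$. So $\|J(w)\|\le L^2\sqrt k$ on the boundary.

For a bounded matrix function $B$ with $\|B\|\le1$, the scalar function $\mathbb E\operatorname{tr}(B^*J(w))$ is bounded and holomorphic on the strip. By the three-lines theorem it is at most $L^2\sqrt k$ in modulus throughout. Take the supremum over $B$ at $w=\log|t|-i\theta/2$, where $J=(T_{e^{-t}}K)^*\,T_{e^{-t}}K$.

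*Step 2: $T_{\varphi(\zeta)}K\in\mathcal B$ for $|\zeta|=1$, where $\varphi(\zeta)=1-(1-\zeta)^\alpha$.* Write $\varphi(\zeta)=1-Re^{i\beta}$ with $0\le R<1.007$ and $|\beta|<0.016$. If $\varphi$ equals $0$ or $1$, the parameter is real and the claim is immediate. Otherwise, by Step 1, it suffices to check that $|\arg\varphi|<\log(1/|\varphi|)$.

* If $R\ge0.975$, then $|\varphi|\le|1-R|+R|\beta|<0.042<e^{-\pi}$.
* If $R<0.975$, then $|\arg\varphi|\le R|\beta|/(1-R)\le0.64R$, while $\log(1/|\varphi|)\ge1-|\varphi|\ge0.98R$.

*Step 3: averaging.* The Taylor coefficients of $\varphi$ are nonnegative and sum to $1$, and $\varphi(0)=0$. So $\varphi^j$ is the probability generating function of a sum $S_j$ of $j$ independent, identically distributed positive integers.

Average $T_{\varphi(\zeta)}K$ over the unit circle against the Fejér kernel, the probability density with Fourier coefficients $(1-|i|/M)_+$, $i\in\mathbb Z$. By convexity,
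$$\sum_jc_jK_j\in\mathcal B,\qquad c_j=\mathbb E(1-S_j/M)_+\in[0,1].$$
Here $c_j=0$ for $j\ge M$. The sum is the gradient of $q=G_0+\sum_{j\ge0}c_jG_{j+1}$, which has degree at most $M$ and satisfies $\|q\|\le\|G\|$. Finally,
$$1-c_j\le j\,\mathbb E\min\{1,S_1/M\}\le2j\big(1-\varphi(e^{-1/M})\big)\le2jM^{-\alpha}.$$
Hence $\|G-q\|^2\le\sum_j(1-c_j)\|G_{j+1}\|^2\le2M^{-\alpha}\|\nabla G\|^2$. $\square$

### A.3 Proof of Proposition 1 (entropy certificate)

Put $\lambda=\rho^2/\sigma^2$ and $I_\Pi=I(x;\sqrt\lambda\,x+W\mid z')$. Since $h_\Pi(x'\mid z')=I_\Pi+h(\sigma W)$, it suffices to compare $I_\Pi$ with $I_Q$.

Under $Q$, write $y=z'$. Then $z=\rho y+\sigma\xi$, where $y$ and $\xi$ are independent standard Gaussians. The conditional mean of $x=G(z)$ given $y$ is $g(y)=T_\rho G(y)$. Its conditional covariance $\Sigma(y)$ satisfies $\Sigma\preceq L^2\sigma^2I$. Put
$$J=\tfrac12\,\mathbb E\log\det(I+\lambda\Sigma(y)).$$

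*Step 1: $I_Q\ge J-\nu_G(\sigma)$.* For fixed $y$, expand in Hermite polynomials of $\xi$:
$$x=g(y)+A(y)\xi+R(y,\xi),$$
where $R$ collects the degrees at least $2$. Replace $\xi$ by a $t$-correlated copy. The two resulting values of $z$ have correlation $\rho^2+\sigma^2t$, so the expected inner product of the two values of $x$ is $\sum_j\|G_j\|^2(\rho^2+\sigma^2t)^j$. The coefficient of $t^i$ is the squared norm of the part of degree $i$ in $\xi$. Therefore $\mathbb E|R|^2=2\sigma^2\nu_G(\sigma)$.

The difference $J-I_Q$ is the average, over $y$, of the KL divergence from the conditional law of $\sqrt\lambda\,x+W$ to the Gaussian with the same mean and covariance. That Gaussian minimizes the divergence among all Gaussians, so we may replace it by the law of $\sqrt\lambda(g+A\xi)+W$. Conditioning on $\xi$ and using joint convexity gives
$$J-I_Q\le\tfrac\lambda2\,\mathbb E|R|^2\le\nu_G(\sigma).$$

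*Step 2: the best linear predictor is regular.* For $0<s\le\lambda$, let $U=\sqrt s\,x+W$. Given $y$, the best affine predictor of $x$ from $U$ is
$$g+B(U-\sqrt s\,g),\qquad B=\sqrt s\,\Sigma(I+s\Sigma)^{-1}.$$
Its mean squared error is $\operatorname{tr}\Sigma(I+s\Sigma)^{-1}$. Half the integral of this error over $s\in(0,\lambda]$, averaged over $y$, equals $J$. The eigenvalues of $B$ give
$$\|\sqrt s\,B\|_{\rm op}\le1,\qquad\|B\|_{\rm op}\le L\sigma/2.$$

We have $\partial_i\Sigma=\rho(\Gamma_i+\Gamma_i^\top)$, where $\Gamma_i=\operatorname{Cov}(\partial_iG(z),G(z)\mid y)$. Cauchy–Schwarz, applied to each row, gives
$$|\Gamma_i|^2\le\|\Sigma\|_{\rm op}\,\mathbb E[|\partial_iG(z)|^2\mid y].$$
Hence $\sum_i|\partial_i\Sigma|^2\le4L^4\sigma^2k$. Since $\partial_iB=\sqrt s\,(I+s\Sigma)^{-1}(\partial_i\Sigma)(I+s\Sigma)^{-1}$ and $s\sigma^2\le1$, it follows that $\|\nabla B\|^2\le4L^4k$. Therefore
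$$\|B-B_{\le m}\|^2\le4L^4k/m.\tag{3}$$

*Step 3: the certificate.* Let $m=\lceil8\Lambda^6\rceil$ and $M=\lceil256m^2\Lambda^4\rceil$. Put $\hat B=B_{\le m}$ and $\hat g=g_{\le M}$, and define
$$p_s=\hat g(z')+\hat B(z')\big(U-\sqrt s\,\hat g(z')\big),\qquad\psi_G(x,z)=\frac12\int_0^\lambda\mathbb E_{W,W'}|x-p_s|^2\,ds.$$
This is a polynomial of degree at most $2(m+M)\le\Lambda^C$. The predictor $p_s$ depends only on $(z',U)$, so the I-MMSE formula gives
$$I_\Pi\le\mathbb E_\Pi\psi_G\quad\text{for every }\Pi.\tag{4}$$

Under $Q$,
$$x-p_s=\big[x-g-\hat B(U-\sqrt s\,g)\big]+(I-\sqrt s\,\hat B)(g-\hat g).$$
The bracket has conditional mean zero given $y$, and the other term is a function of $y$. The residual of the best affine predictor is conditionally uncorrelated with $U$, and $\operatorname{Cov}(U\mid y)\preceq2L^2I$. Together with (3), these facts give
$$\|x-p_s\|_Q^2\le\mathbb E\operatorname{tr}\Sigma(I+s\Sigma)^{-1}+\frac{8L^6k}m+\|(I-\sqrt s\,\hat B)(g-\hat g)\|^2.$$

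To bound the last term, write $g-\hat g=\sum_{a>M}\rho^aG_a$. Here $\|G_a\|\le L\sqrt k$ and $\rho^a\le e^{-a/(2\Lambda^2)}$. For $a\ge M$, the inequality $\log(3a)\le2\sqrt a$ and the choice of $M$ give $(3a)^{2m}\le e^{a/(4\Lambda^2)}$. Lemma 2, applied to $K=\sqrt s\,B$, now yields
$$\|(I-\sqrt s\,\hat B)(g-\hat g)\|\le4L\sqrt k\sum_{a>M}e^{-a/(4\Lambda^2)}\le\frac{L\sqrt k}\Lambda=\sigma\eta\sqrt k.$$
Integrating over $s$, with $\lambda\le\sigma^{-2}$, gives
$$\mathbb E_Q\psi_G\le J+\eta k\le I_Q+\nu_G(\sigma)+\eta k.$$
Combined with (4), this is the required inequality.

*Step 4: the norm.* When $(x,z)\sim\gamma_n$, the variables $U$ and $z'$ are independent, and $U$ has covariance $(1+s)I\preceq\sigma^{-2}I$. So $\|\hat BU\|_\gamma^2\le L^2d/4$. Lemma 2 also gives
$$\|(I-\sqrt s\,\hat B)\hat g\|\le4(3M)^{2m}\sqrt{1+L^2k}.$$
Thus $\|x-p_s\|_\gamma^2\le\exp(\Lambda^C)\,n$. Hypercontractivity, as in the proof of (1), gives $\|\psi_G\|\le\exp(\Lambda^C)\,n$ after enlarging $C$. $\square$

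### A.4 Proof of Proposition 3 (approximation on the encoder's outputs)

Take $q$ from Lemma 3, and put $F=G-q$ and $\Gamma=\nabla q^\top\nabla q$. For $0\le s\le\rho$, define under $P$
$$Y_s=sz+\sqrt{1-s^2}\,W',\qquad V_s=\sqrt{1-s^2}\,z-sW',\qquad u_s=\mathbb E[V_s\mid Y_s].$$
Then $Y_0\sim\gamma_k$, $Y_\rho=z'$, and $dY_s/ds=V_s/\sqrt{1-s^2}$.

The logarithmic gradient of the density of $Y_s$ relative to $\gamma_k$ is
$$Y_s-\frac{\mathbb E[W'\mid Y_s]}{\sqrt{1-s^2}}=\frac{s\,u_s}{\sqrt{1-s^2}}.$$
De Bruijn's identity therefore gives
$$\int_0^\rho\frac{s\,\|u_s\|_P^2}{1-s^2}\,ds\le\mathrm{KL}(P_{z'}\|\gamma_k).\tag{5}$$

Under both $Q$ and $\gamma_n$, the variables $Y_s$ and $V_s$ are independent standard Gaussians. Both $V_s$ and $\Gamma(Y_s)V_s$ are polynomials of degree at most $2M$. So (1) and the assumption $\Delta_{4M}\le9^{-M}$ give
$$\|V_s\|_P^2\le2k,\qquad\|\Gamma(Y_s)V_s\|_P^2\le2\|\Gamma\|^2\le2L^4k.$$
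By Jensen's inequality, the same bounds hold with $u_s$ in place of $V_s$. Consequently,
$$\|\nabla G(Y_s)u_s\|_P^2\le L^2\|u_s\|_P^2\le L^2\sqrt{2k}\,\|u_s\|_P,$$
$$\|\nabla q(Y_s)u_s\|_P^2=\mathbb E\langle u_s,\Gamma(Y_s)u_s\rangle\le L^2\sqrt{2k}\,\|u_s\|_P.$$

The function $F$ is locally Lipschitz, its gradient grows polynomially, and $Y_s$ has a density. Hence $\|F(Y_s)\|_P^2$ is absolutely continuous in $s$. After conditioning on $Y_s$, its derivative is
$$\frac{2\,\mathbb E\langle F(Y_s),\nabla F(Y_s)u_s\rangle}{\sqrt{1-s^2}}.$$
By Cauchy–Schwarz and the last two bounds,
$$\|F(z')\|_P\le\|F\|+2L(2k)^{1/4}\int_0^\rho\frac{\|u_s\|_P^{1/2}}{\sqrt{1-s^2}}\,ds.$$
By Hölder's inequality and (5), the integral is at most
$$\mathrm{KL}(P_{z'}\|\gamma_k)^{1/4}\Big(\int_0^1\big(s(1-s^2)\big)^{-1/3}ds\Big)^{3/4}.$$
The last factor is a finite absolute constant. $\square$

### A.5 Proof of Proposition 4 (logistic objective and samples)

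Let $\kappa^2=\mathbb E_P|\mathbf f_r|^2+\mathbb E_Q|\mathbf f_r|^2$. This is finite because all the maps are Lipschitz. We use the inequality
$$-\log(1+e^{-t})\ge-\log2+t/2-t^2/8.$$
With $w=2\kappa^{-2}(\mathbb E_P\mathbf f_r-\mathbb E_Q\mathbf f_r)$, it gives $\mathcal C_r+\log4\ge\Delta_r^2/(2\kappa^2)$. This proves the first claim.

Under the additional assumption, and under either law, both $|(E_*(x),z)|$ and $\sqrt{n\,\omega(x)}$ are at most $CL^3(\sqrt n+|\xi|)$. Here $\xi$ is a standard Gaussian vector of dimension at most $n$.

The one-variable orthonormal Hermite polynomial of degree $j$ is $\mathbb E(t+iW)^j/\sqrt{j!}$, which is at most $(2+2|t|)^j$ in modulus. There are at most $(n+1)^r$ features, so Gaussian moment bounds give $\kappa^2\le(Lnr)^{Cr}$.

With $N$ samples from each law, the empirical mean difference has mean squared error at most $\kappa^2/N$. Chebyshev's inequality finishes the proof. $\square$

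### A.6 Proof of Proposition 5 (no encoder)

The construction is a local pseudorandom generator, in the spirit of Chen et al. (2022). By Erdős and Sachs (1963), there are $4$-regular graphs of girth greater than $r$. Taking disjoint unions, we obtain one with $d$ edges and $d/2$ vertices, for arbitrarily large $d$.

The latent vector has a coordinate $s_v$ for each vertex and a coordinate $z_e$ for each edge. Let $\Phi$ be the Gaussian distribution function. For an edge $e=(v,v')$, put
$$t_e=4\operatorname{dist}\big(\Phi(s_v)-\Phi(s_{v'}),\mathbb Z\big)-1.$$
Any $r$ edges form a forest. Removing leaves one at a time shows that their variables $t_e$ are independent and uniform on $[-1,1]$.

For $t\in[-1,1]$, let $\chi(z,t)$ equal $t$ when $|z|\le2$ and equal $z$ when $|z|\ge3$, interpolating linearly in $z$ in between. The interpolating slopes lie in $[2,4]$. For independent Gaussian $z$ and uniform $t$, the variable $\chi(z,t)$ has a bounded density, and its distribution function $F_\chi$ equals $\Phi$ outside $(-3,3)$. Hence $\tau=\Phi^{-1}\circ F_\chi$ is Lipschitz, and $\tau(\chi(z,t))$ is standard Gaussian.

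Define $G_e=\tau(\chi(z_e,t_e))$. Because the graph has bounded degree, $G$ is $L_0$-Lipschitz for an absolute $L_0\ge1$. Any $r$ of its coordinates are independent standard Gaussians, so all moments up to degree $r$ match.

For large $d$, with probability at least $3/4$, the latent vector has norm at most $2\sqrt d$ and at most $d/10$ edges have $|z_e|>2$. Setting the other $z_e$ to zero does not change $G$. On this event, the output thus lies in the image of a union of at most $2^d$ balls of radius $2\sqrt d$ and dimension at most $0.6d$. For $\varepsilon\le1$, this image is covered by $2^d(6L_0/\varepsilon)^{0.6d}$ balls of radius $\varepsilon\sqrt d$.

A ball of radius $t\sqrt d$ has Gaussian measure at most $(\sqrt e\,t)^d$. So the $\varepsilon\sqrt d$-neighborhood of the image has Gaussian measure at most $(C\varepsilon^{0.4})^d$, which is at most $1/4$ for a small absolute $\varepsilon$. Every coupling with $\gamma_d$ therefore moves at least half the mass a distance of at least $\varepsilon\sqrt d$. $\square$

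### A.7 Proof of Proposition 6 (irregular encoders and arbitrary data)

(a) Let $G(z_1,z_2)=z_1$ and $E(x)=(x,\theta(Nx))$. Here $\theta(t)=\Phi^{-1}(t\bmod1)$ acts coordinatewise, with an arbitrary value at the integers. Over one period, $\theta$ has the standard Gaussian distribution. By averaging over periods, each joint moment of $(X_i,\theta(NX_i))$ converges to that of $\gamma_2$ as $N\to\infty$. Hence $\Delta_r\to0$. But independence of $Z_1$ and $Z_2$ gives
$$R_Z=\mathbb E|Z_2-\theta(NZ_1)|^2\ge d.$$

(b) By Tchakaloff's theorem (Bayer and Teichmann, 2006), some probability measure on a set $A$ of at most $(d+1)^r$ points has the moments of $\gamma_d$ up to degree $r$. Take this measure as $P_X$. Let $G=\mathrm{id}$ and $E(x)=x+\operatorname{dist}(x,A)\,e_1$.

Then $P$ and $Q$ are the laws of $(X,X)$ and $(Z,Z)$, so their moments agree up to degree $r$. The points within $\sqrt d/4$ of $A$ have Gaussian measure at most $(d+1)^r(\sqrt e/4)^d$, which is at most $1/2$ for large $d$. Hence
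$$R_Z=\mathbb E\operatorname{dist}(Z,A)^2\ge d/32.\qquad\square$$
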